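# Exact Redundancy for Most Sources in a Class with Linearly Many Change Points

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A piecewise-fixed source runs through a given list of memoryless sources and switches at unknown times. We study the price of not knowing these times when their number is proportional to the block length. For a family of gamma sources with a continuous alphabet, we determine the optimal redundancy rate for all but an exponentially small fraction of the switching patterns. The result covers every switching frequency and noise level, for cyclic lists of any length and for lists without repetition. It gives explicit entropy rates for hidden Markov processes with any number of states. The same formulas bound the redundancy of any list whose likelihood ratios are close to one, on any alphabet. These bounds are asymptotically tight for equidistant sources, and in particular for any two alternating sources. For equidistant sources that do not recur, in the limit of small and rare changes, one change costs $\ln x+\psi(1+1/x)$ nats. Here $x$ is the divergence accumulated over an average segment and $\psi$ is the digamma function.**

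*Index Terms*—**Universal coding, piecewise-fixed sources, random coding capacity, hidden Markov processes, entropy rate, directed polymers.**

## I. Introduction

Merhav and Feder [1] extended Rissanen's bound [2] by proving that the random coding capacity of a class of sources essentially bounds the redundancy from below for most of its members. To apply their theorem one must count distinguishable sources. One of their examples is a source that switches once between two known laws. The switching time can be located almost exactly, and it costs $\ln n$ to first order. The theory of piecewise-stationary sources [3]–[5] assigns a similar logarithmic cost to each of several changes, provided that the segments are long.

Suppose instead that changes occur with frequency $p$ and that the laws are at divergence $\Delta$ from one another. It takes about $1/\Delta$ symbols to notice a change. When $p$ is comparable to $\Delta$, further changes arrive during that time, and the observer loses track of which law is in force. The changes can then no longer be counted separately.

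In this regime the redundancy is the information rate between a Markov chain and its noisy observation. Computing it is the entropy problem for hidden Markov processes, which Blackwell [6] reduced to finding the stationary law of the posterior distribution. That law is rarely available. There are expansions for small noise [7] and for rare transitions [8], and an exact solution for two states in continuous-time white noise [9], [10]. Apart from degenerate cases, we know of no earlier explicit rate for a family with an arbitrary number of states and mutually absolutely continuous emissions.

In Section II we give such a family and find the stationary law of its posterior. We obtain the mutual information at every block length, within $\ln N$ for a cycle of $N$ sources and within $\ln(n+1)$ for a list without repetition. In Section III we show that this rate is the optimal redundancy for most switching patterns. We then transfer the result, with relative error $O(\delta)$, to equidistant sources on any alphabet whose likelihood ratios are at most $e^\delta$. Without equidistance it gives upper and lower bounds. Section IV contains examples.

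The order of the list is assumed known throughout. The optimality we prove is for most patterns in the counting sense. The minimax redundancy rate is at least as large, and we do not determine it.

The method draws on the theory of directed polymers. The posterior of a hidden walk is known to be a polymer in a planted environment [11]. Ours is Seppäläinen's log-gamma polymer [12], a discrete counterpart of the O'Connell–Yor polymer [13], and we use its beta–gamma identity. Its stationary laws without a planted path are known on the line [12] and on the cycle [14]. The laws needed here resemble the product shock measures of particle systems [15], [16].

For lists without repetition, the rate can also be read off by differentiating at exponent one the moment growth rates of Georgiou and Seppäläinen [17], or those of Janjigian [18] in the continuous limit. We have not seen this consequence noted. Our proof does not use those results, and it also yields the finite cycles and the finite-length bounds.

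## II. A Solvable Class

Logarithms are natural, $h$ is the binary entropy function, and $\psi=\Gamma'/\Gamma$. Fix $N\in\{2,3,\dots,\infty\}$, and let $(Q_j)$ be a list of probability measures on an alphabet $A$, indexed by $\mathbb Z_N$, where $\mathbb Z_\infty=\mathbb Z$. A *pattern* $\theta\in\{0,1\}^n$ defines states and a source by

$$s_0=0,\qquad s_t=\theta_1+\dots+\theta_t\in\mathbb Z_N,\qquad P_\theta=Q_{s_1}\times\dots\times Q_{s_n}.$$

Let $\Lambda_{n,k}$ be the set of patterns with $k$ ones. We identify a code with a probability measure $\hat P$ on $A^n$. Its redundancy is

$$R_n(\hat P,\theta)=\frac1n D(P_\theta\|\hat P).$$

For $0<p<1$ and $q=1-p$, let $w$ be the i.i.d. Bernoulli($p$) prior on patterns, and let $P_w$ be the corresponding mixture. Unless stated otherwise, $\Theta$ has law $w$, and its states are denoted by $S_t$.

We now define the *gamma sources*. Fix $\Delta>0$ and put

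$$a=1/\Delta,\qquad \alpha=aq,\qquad \beta=ap.$$

A letter is a vector $y=(y(j))_{j\in\mathbb Z_N}$ of positive numbers. Under $G_*$ its coordinates are independent gamma variables with shape $a+1$ and unit scale. Under $G_j$ the shape of coordinate $j$ is lowered to $a$. Thus

$$\frac{dG_j}{dG_*}(y)=\frac a{y(j)},\qquad D(G_i\|G_j)=\psi(a+1)-\psi(a)=\Delta\quad(i\ne j).$$

We write $Y^n$ for the output when $Q_j=G_j$.

Define

$$\rho_\infty(p,\Delta)=h(p)+p\,\psi\Big(1+\frac p\Delta\Big)+q\,\psi\Big(1+\frac q\Delta\Big)-\psi\Big(1+\frac1\Delta\Big).\tag{1}$$

For finite $N$, let $z=i\tau$ with $\tau$ real, and set

$$M=\Big(\frac pq\Big)^{z}\frac{\Gamma(\alpha+z)\Gamma(\beta-z)}{\Gamma(\alpha)\Gamma(\beta)},\qquad u=1+\frac z\alpha,\qquad v=1-\frac z\beta,\qquad W_N=\sum_{r=0}^{N-1}v^ru^{N-1-r}.$$

Define

$$\rho_N(p,\Delta)=h(p)-\psi(a)+\frac{\displaystyle\int_{\mathbb R}M^N\big\{W_N\,[q\psi(\alpha+z)+p\psi(\beta-z)]+\Delta W_{N-1}\big\}\,d\tau}{\displaystyle\int_{\mathbb R}M^NW_N\,d\tau}.\tag{2}$$

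Both integrands decay exponentially, by Stirling's formula.

*Theorem 1:* For the gamma sources, for every $N\in\{2,\dots,\infty\}$, $\Delta>0$, $0<p<1$ and $n\ge1$,

$$\big|I(\Theta;Y^n)-n\rho_N(p,\Delta)\big|\le H(S_n)\le\ln\min\{N,n+1\}.$$

*Proof:* We start the forward recursion for the posterior from a random initial condition. It is chosen so that the recursion is stationary when viewed from the true state.

*Step 1: The recursion.* Given a positive function $Z_0$ on $\mathbb Z_N$ with $Z_0(0)=1$, let

$$Z_t(j)=\frac a{Y_t(j)}\big[qZ_{t-1}(j)+pZ_{t-1}(j-1)\big],\qquad B_t(j)=\frac{qZ_{t-1}(j)}{qZ_{t-1}(j)+pZ_{t-1}(j-1)}.\tag{3}$$

Split $Y_t(j)$ into the two parts

$$U_j=Y_t(j)B_t(j)=\frac{aqZ_{t-1}(j)}{Z_t(j)},\qquad V_j=Y_t(j)(1-B_t(j))=\frac{apZ_{t-1}(j-1)}{Z_t(j)}.\tag{4}$$

Then $U_{j-1}/V_j=qZ_t(j)/(pZ_t(j-1))$, and therefore

$$B_{t+1}(j)=\frac{U_{j-1}}{U_{j-1}+V_j}.\tag{5}$$

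So $B_{t+1}=\Phi(B_t,Y_t)$ for a continuous map $\Phi$ that commutes with shifts of the index.

For a vector $B\in(0,1)^{\mathbb Z_N}$, write

$$b_j=\frac{B(j)}q,\qquad c_j=\frac{1-B(j)}p,\qquad \xi_j=\ln\frac{b_j}{c_j}.$$

The vector $B_1$ determines $Z_0$ through $Z_0(j)/Z_0(j-1)=b_j/c_j$. For $N=\infty$ every $B_1$ is admissible. For finite $N$ the only requirement is that $\sigma(B_1)=0$, where $\sigma(B)=\sum_j\xi_j$. The map $\Phi$ is defined for every $B$, and for finite $N$ it preserves $\sigma$, by (5).

*Step 2: Two families of laws.* Put

$$\mathsf O=\mathrm{Beta}(\alpha,\beta),\qquad \mathsf L=\mathrm{Beta}(\alpha+1,\beta),\qquad \mathsf R=\mathrm{Beta}(\alpha,\beta+1).$$

The densities of $\mathsf L$ and $\mathsf R$ with respect to $\mathsf O$ are $b$ and $c$, so $\mathsf O=q\mathsf L+p\mathsf R$. A word in these three letters will denote a product law.

For $N=\infty$, let $\mu_s$ have $\mathsf L$ at the sites $j<s$, $\mathsf O$ at $s$, and $\mathsf R$ at the sites $j>s$. Let $\nu_s$ have $\mathsf L$ at the sites $j\le s$ and $\mathsf R$ at the others.

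For finite $N$, list the sites in the order $s+1,\dots,s+N$, so that site $s$ comes last, and put

$$\mu_s=\frac1N\sum_{r=0}^{N-1}\mathsf R^r\mathsf L^{N-1-r}\mathsf O,\qquad \nu_s=\frac1N\sum_{r=0}^{N-1}\mathsf R^r\mathsf O\mathsf L^{N-1-r}.$$

In both cases we claim the following.

(i) If $B\sim\mu_s$ and $Y\sim G_s$ are independent, then $\Phi(B,Y)\sim\nu_s$.

(ii) $q\nu_s+p\nu_{s-1}=\mu_s$.

To prove (i), consider one word of $\mu_s$. At every site the shape of $Y(j)$ equals the sum of the two beta parameters. By the beta–gamma identity, all the $U_j$ and $V_j$ are independent gamma variables, and their shapes are those parameters. By (5), the new coordinates are independent beta variables. Site $j$ receives the first parameter of site $j-1$ and keeps its own second parameter. For $N=\infty$ this turns $\mu_s$ into $\nu_s$. For finite $N$ it turns $\mathsf R^r\mathsf L^{N-1-r}\mathsf O$ into $\mathsf R^r\mathsf O\mathsf L^{N-1-r}$.

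For $N=\infty$, (ii) is the identity $q\mathsf L+p\mathsf R=\mathsf O$ at site $s$. For finite $N$, take $s=0$ and let $\mathsf J=\sum_{r=0}^{N-2}\mathsf R^r\mathsf O\mathsf L^{N-2-r}$. With the sites in the order $1,\dots,N-1,0$,

$$N\nu_0=\mathsf J\mathsf L+\mathsf R^{N-1}\mathsf O,\qquad N\nu_{-1}=\mathsf J\mathsf R+\mathsf L^{N-1}\mathsf O.\tag{6}$$

Hence

$$N(q\nu_0+p\nu_{-1})=(\mathsf J+q\mathsf R^{N-1}+p\mathsf L^{N-1})\,\mathsf O.$$

Substituting $\mathsf O=q\mathsf L+p\mathsf R$ inside $\mathsf J$ turns the bracket into $\sum_{r=0}^{N-1}\mathsf R^r\mathsf L^{N-1-r}$. This proves (ii).

For finite $N$ we must also condition on $\sigma=0$. In the coordinates $\xi_j$ our laws have positive continuous densities with exponential tails. Conditioning on $|\sigma|<\epsilon$ and letting $\epsilon\to0$ therefore gives weak limits $\bar\mu_s$ and $\bar\nu_s$. These are the normalized restrictions of the densities to the hyperplane $\sigma=0$.

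Since $\Phi$ is continuous and preserves $\sigma$, (i) holds for these limits. By (i) and rotation symmetry, $\sigma$ has the same law under every $\mu_s$ and $\nu_s$. The normalizing constants thus agree, and (ii) holds for the limits too. For $N=\infty$ we put $\bar\mu_s=\mu_s$ and $\bar\nu_s=\nu_s$.

We need one further property.

(iii) $d\bar\nu_s/d\bar\nu_{s-1}=b_s/c_s$.

For $N=\infty$ this is immediate. For finite $N$, let $f$ be the density of $\mathsf J$ with respect to $\mathsf O^{N-1}$. The two measures in (6) have densities

$$fb_0+c_1\cdots c_{N-1}\qquad\text{and}\qquad fc_0+b_1\cdots b_{N-1}$$

with respect to $\mathsf O^N$. On $\sigma=0$ we have $\prod_jb_j=\prod_jc_j$, so their ratio is $b_0/c_0$.

*Step 3: The equivocation.* Draw $B_1\sim\bar\nu_0$ independently of $(\Theta,Y^n)$, and run (3). By (iii), $Z_0(i)=d\bar\nu_i/d\bar\nu_0$. Consequently

$$EZ_0(i)=1\quad\text{for every }i.\tag{7}$$

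We claim that $B_t(S_{t-1}+\cdot)$ has law $\bar\nu_0$ for every $t$. This is true for $t=1$. If it holds at time $t$, then $B_t(S_t+\cdot)$ has law $q\bar\nu_0+p\bar\nu_{-1}=\bar\mu_0$, because $\Theta_t$ is independent of the past. The vector $Y_t(S_t+\cdot)$ is independent of it and has law $G_0$. The claim for $t+1$ now follows from (i).

Let $\kappa_t=B_t(S_t)$ if $\Theta_t=0$, and $\kappa_t=1-B_t(S_t)$ if $\Theta_t=1$. By the claim, $-E\ln\kappa_t$ equals, for every $t$,

$$\eta=-qE_{\bar\nu_0}\ln B(0)-pE_{\bar\nu_{-1}}\ln(1-B(0)).\tag{8}$$

By (4) the product of the $\kappa_t$ telescopes:

$$\prod_{t=1}^n\kappa_t=\frac{w(\Theta)}{Z_n(S_n)}\prod_{t=1}^n\frac a{Y_t(S_t)}.\tag{9}$$

Let $Z^i_t$ solve the first recursion in (3), started from the indicator of $i$. By Bayes' rule, $\Pr(\Theta\mid Y^n,S_n)$ is the right side of (9) with $Z_n^0$ in place of $Z_n$. Hence

$$H(\Theta\mid Y^n,S_n)=n\eta-E\ln T,\qquad T=\frac{Z_n(S_n)}{Z_n^0(S_n)}.$$

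By linearity $Z_n=\sum_iZ_0(i)Z_n^i$, so $T\ge1$.

On the event $S_n=j$, the output $Y^n$ has density $Z_n^0(j)$ with respect to $G_*^n$. Under $G_*^n$ the mean of $Z_n^i(j)$ is $\Pr(i+S_n=j)$. For every possible value $j$ of $S_n$, (7) therefore gives

$$E\big[T\,1\{S_n=j\}\big]=\sum_i\Pr(i+S_n=j)=1.$$

Jensen's inequality, applied conditionally on $S_n$, yields $0\le E\ln T\le H(S_n)$. Also,

$$0\le H(\Theta\mid Y^n)-H(\Theta\mid Y^n,S_n)\le H(S_n).$$

Since $H(\Theta)=nh(p)$, we conclude that

$$\big|I(\Theta;Y^n)-n(h(p)-\eta)\big|\le H(S_n).$$

*Step 4: Evaluation of $\eta$.* For $N=\infty$, (8) reads

$$\eta=\psi(a+1)-q\psi(\alpha+1)-p\psi(\beta+1),$$

which gives (1).

For finite $N$ we use Fourier inversion in $\sigma$. The means of $e^{z\xi}$ under $\mathsf O,\mathsf L,\mathsf R$ are $M,Mu,Mv$, respectively. Thus $NE_{\nu_0}e^{z\sigma}=M^NW_N$. Under $\mathrm{Beta}(\alpha',\beta')$, inserting a factor $\ln B$ multiplies the mean of $e^{z\xi}$ by $\psi(\alpha'+z)-\psi(\alpha'+\beta')$. By (6), together with $W_N=uW_{N-1}+v^{N-1}$ and $\psi(y+1)=\psi(y)+1/y$,

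$$NE_{\nu_0}\big[e^{z\sigma}\ln B(0)\big]=M^N\Big\{W_N[\psi(\alpha+z)-\psi(a)]+W_{N-1}\Big(\frac1\alpha-\frac ua\Big)\Big\}.$$

In the same way,

$$NE_{\nu_{-1}}\big[e^{z\sigma}\ln(1-B(0))\big]=M^N\Big\{W_N[\psi(\beta-z)-\psi(a)]+W_{N-1}\Big(\frac1\beta-\frac va\Big)\Big\}.$$

Add these with weights $q$ and $p$. Since $qu+pv=1$, the coefficient of $W_{N-1}$ becomes $1/a=\Delta$. All these transforms are integrable, and they are transforms of continuous functions of $\sigma$. Inverting at $\sigma=0$ and dividing by the density of $\sigma$ there gives $h(p)-\eta=\rho_N(p,\Delta)$. ■

*Discussion:* The theorem has two immediate consequences.

*Hidden Markov entropy:* For finite $N$, the output is an $N$-state hidden Markov process. Its differential entropy rate is $\rho_N(p,\Delta)$ plus the differential entropy of $G_0$. The proof also solves Blackwell's stationarity equation. Let $S_0$ be uniform, and supply the observer with $B_1\sim\bar\nu_{S_0}$. By (iii), the posterior of $S_t$ is proportional to $Z_t$. By (i) and (ii), its coordinates $B_{t+1}$ have law $N^{-1}\sum_s\bar\nu_s$ at all times.

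*The cost of one change:* Put $\varphi(y)=y[\psi(1+y)-\ln y]$. Then

$$\rho_\infty(p,\Delta)=\Delta\big[\varphi(p/\Delta)+\varphi(q/\Delta)-\varphi(1/\Delta)\big],\tag{10}$$

and Stirling's series gives

$$\varphi(y)=\frac12-\frac1{12y}+O(y^{-3})\qquad(y\to\infty).\tag{11}$$

If $p\to0$ and $\Delta/p\to x\in(0,\infty)$, it follows that

$$\frac{\rho_\infty(p,\Delta)}p\longrightarrow r(x)=\ln x+\psi\Big(1+\frac1x\Big).\tag{12}$$

For large $x$, $r(x)=\ln x-\gamma_E+\pi^2/(6x)+O(x^{-2})$, where $\gamma_E$ is Euler's constant. The leading term is the familiar logarithm of the segment length, measured in units of $1/\Delta$. For small $x$, $r(x)=x/2-x^2/12+O(x^4)$.

## III. The Redundancy for Most Sources

Let $0<k<n$ and $p=k/n$. Given numbers $\rho_-$, $\rho_+$ and $\epsilon,c>0$, consider the following statements.

(a) For every code $\hat P$, we have $R_n(\hat P,\theta)\ge\rho_--\epsilon$ for all but a fraction $e^{-cn}$ of the patterns in $\Lambda_{n,k}$.

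(b) The mixture code satisfies $R_n(P_w,\theta)\le\rho_++\epsilon$ for all but such a fraction.

(c) For the nonexceptional patterns, the same inequalities hold for the pointwise redundancy $n^{-1}\ln(dP_\theta/d\hat P)$ of the code in question, with $P_\theta$-probability at least $1-e^{-cn}$.

We say that *the redundancy lies between $\rho_-$ and $\rho_+$ for most sources* if (a)–(c) hold for every $\epsilon>0$ whenever $n\ge n_0(\epsilon)$, with $c=c(\epsilon)$. The constants $c(\epsilon)$ and $n_0(\epsilon)$ come from Lemma 1 below. They do not depend on the alphabet, the list, $N$ or $k$.

*Theorem 2:* For the gamma sources, the redundancy for most sources equals $\rho_N(p,\Delta)$. That is, one may take $\rho_-=\rho_+=\rho_N(p,\Delta)$.

For a general list, consider the states reachable by time $n$. Let $\Delta_-$ and $\Delta_+$ be the smallest and largest values of

$$\tfrac12\big[D(Q_i\|Q_j)+D(Q_j\|Q_i)\big]$$

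over distinct reachable states $i,j$. We set $\rho_N(p,0)=0$.

*Theorem 3:* There are absolute constants $C,\delta_0>0$ with the following property. On any alphabet, suppose that $Q_i\le e^\delta Q_j$ for all reachable $i,j$, where $\delta\le\delta_0$. Then, for most sources, the redundancy lies between

$$(1-C\delta)\,\rho_N(p,\Delta_-)\qquad\text{and}\qquad(1+C\delta)\,\rho_N(p,\Delta_+).$$

For equidistant sources the two bounds differ by a factor $1+O(\delta)$, uniformly in $p$ and $N$. The proofs rest on two lemmas.

*Lemma 1:* Suppose that, for all $0\le t<t+m\le n$ and every possible value $s$ of $S_t$,

$$m\rho_--2\ln(m+1)\le I\big(\Theta_{t+1}^{t+m};X_{t+1}^{t+m}\,\big|\,S_t=s\big)\le m\rho_++2\ln(m+1).\tag{13}$$

Then the redundancy lies between $\rho_-$ and $\rho_+$ for most sources.

*Proof:* We may assume that $\epsilon\le1$, $\rho_-\ge0$ and $\rho_+\le h=h(p)$. Choose $m$ with $\ln(m+1)/m\le\epsilon/32$, and let $n\ge m$. Cut time into $l\le2n/m$ blocks of length at most $m$. Let $K$ be the vector of states at the ends of the blocks. Given $K$, the blocks are independent, so

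$$J:=-\ln\Pr(\Theta\mid X^n)=J_0+\sum_{i=1}^lJ_i.$$

Here $J_0=-\ln\Pr(K\mid X^n)$. For $i\ge1$, $e^{-J_i}$ is the posterior probability of the pattern in block $i$, given that block's output and its two end states. All these terms are nonnegative.

The vector $K$ takes at most $(m+1)^l$ values, so $Ee^{J_0}\le(m+1)^l\le e^{\epsilon n/16}$. Similarly, conditionally on the earlier blocks, $Ee^{J_i}\le2^m$. Let $\bar J_i$ be the conditional mean of $J_i$. Taylor's formula gives the conditional bound

$$Ee^{\lambda(J_i-\bar J_i)}\le e^{C_m\lambda^2}\qquad(|\lambda|\le\tfrac12),$$

where $C_m$ depends only on $m$.

Revealing the last state of a block lowers its equivocation by at most $\ln(m+1)$. Hence (13) implies

$$h-\rho_+-\frac{3\epsilon}{16}\le\frac1n\sum_{i=1}^l\bar J_i\le h-\rho_-+\frac\epsilon8.$$

By Chernoff's bound, $J_0\le3\epsilon n/16$ and $|\sum_i(J_i-\bar J_i)|\le\epsilon n/8$, except with exponentially small probability. Thus the event

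$$F=\big\{J/n\notin[\,h-\rho_+-\epsilon/2,\ h-\rho_-+\epsilon/2\,]\big\}$$

has probability at most $3e^{-c_1n}$, with $c_1=c_1(\epsilon)>0$.

By (13), the endpoints of this interval have absolute value at most $3$. Since $Ee^J\le2^n$, the second moment of $J/n$ is bounded. By the Cauchy–Schwarz inequality, $E[(J/n+3)1_F]$ is also exponentially small.

The prior $w$ is uniform on $\Lambda_{n,k}$ and gives it mass at least $1/(n+1)$. By Markov's inequality, $E_\theta[(J/n+3)1_F]$ is exponentially small outside an exponentially small fraction of $\Lambda_{n,k}$. On $\Lambda_{n,k}$ we have

$$\ln\frac{dP_\theta}{dP_w}=nh-J.$$

This proves both bounds for the mixture code, in expectation and in probability, with $3\epsilon/4$ in place of $\epsilon$.

For any other code we use the standard comparison with the mixture (cf. [19]). Let $g$ be the density, with respect to $P_w$, of the absolutely continuous part of $\hat P$. The $w$-average of $E_\theta g$ is at most one. Hence $E_\theta g\le e^{\epsilon n/8}$ outside a fraction $(n+1)e^{-\epsilon n/8}$ of $\Lambda_{n,k}$. For the remaining patterns,

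$$E_\theta\ln g\le\epsilon n/8,\qquad P_\theta(\ln g>\epsilon n/4)\le e^{-\epsilon n/8}.$$

This gives (a) and the rest of (c). ■

*Proof of Theorem 2:* By shift symmetry, Theorem 1 applies from every starting state. It gives (13). ■

For a distribution $\pi$ on the reachable states, let $I_Q(\pi)$ be the mutual information of the one-letter channel $j\mapsto Q_j$. Part 1 of the next lemma is the familiar extension to blocks of the "more capable" order of Körner and Marton [20].

*Lemma 2:* Let $X^n$ and $\tilde X^n$ be the outputs of two lists $Q$ and $\tilde Q$, under any common prior and starting state.

1. If $I_Q(\pi)\ge I_{\tilde Q}(\pi)+\lambda$ for all $\pi$, with $\lambda$ real, then $I(\Theta;X^n)\ge I(\Theta;\tilde X^n)+n\lambda$.
2. If $I_Q(\pi)\ge\lambda I_{\tilde Q}(\pi)$ for all $\pi$, with $0\le\lambda\le1$, then $I(\Theta;X^n)\ge\lambda I(\Theta;\tilde X^n)$.

*Proof:* Generate all the outputs independently given $\Theta$. Let $V=(X^{t-1},\tilde X_{t+1}^n)$, and let $\pi_V$ be the law of $S_t$ given $V$. By the chain rule,

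$$I(\Theta;V,X_t)-I(\Theta;V,\tilde X_t)=E\big[I_Q(\pi_V)-I_{\tilde Q}(\pi_V)\big].$$

Summing over $t$ proves part 1.

For part 2, retain each $\tilde X_t$ independently with probability $\lambda$, and erase it otherwise. The erased channel has one-letter information $\lambda I_{\tilde Q}$, so by part 1 its block information is at most $I(\Theta;X^n)$. For $\mathcal T\subset\{1,\dots,t-1\}$, conditional independence gives

$$I(\Theta;\tilde X_t\mid\tilde X_{\mathcal T})=I(\Theta;\tilde X_t)-I(\tilde X_{\mathcal T};\tilde X_t)\ge I(\Theta;\tilde X_t\mid\tilde X^{t-1}).$$

By the chain rule, the erased block carries at least $\lambda I(\Theta;\tilde X^n)$ nats about $\Theta$. ■

*Proof of Theorem 3:* All implied constants in this proof are absolute. For positive $y$ and $y'$, Taylor's formula gives

$$d(y,y'):=y\ln\frac y{y'}-y+y'=\frac{(y-y')^2}{2\zeta}\tag{14}$$

for some $\zeta$ between $y$ and $y'$.

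Let $f_j$ be densities of the $Q_j$, and let $\bar f=\sum_j\pi_jf_j$. At each point of the alphabet where these are positive, both

$$\sum_j\pi_jd(f_j,\bar f)\qquad\text{and}\qquad\frac12\sum_{i,j}\pi_i\pi_jd(f_i,f_j)$$

lie between $\mathrm{Var}_\pi(f)/(2\max_jf_j)$ and $\mathrm{Var}_\pi(f)/(2\min_jf_j)$. Integrating, with $|\pi|^2=\sum_j\pi_j^2$, we obtain

$$e^{-\delta}\,\frac{\Delta_-}2(1-|\pi|^2)\le I_Q(\pi)\le e^{\delta}\,\frac{\Delta_+}2(1-|\pi|^2).\tag{15}$$

Next consider the gamma sources with $a\ge8$. Under $G_*$ the variables $L_j=a/Y(j)$ are independent, with mean one and variance $1/(a-1)$. The moments of the gamma law give

$$\|L_j-1\|_4=O(\sqrt\Delta),\qquad\|1/L_j\|_4=O(1).$$

By convexity, both bounds hold also for $\bar L=\sum_j\pi_jL_j$. Therefore $\|1/\zeta-1\|_2=O(\sqrt\Delta)$ whenever $\zeta$ lies between two of the variables $1,L_j,\bar L$.

A sum $\sum_i\lambda_i(L_i-1)$ has second moment $|\lambda|^2/(a-1)$ and fourth moment $O(|\lambda|^4\Delta^2)$. Let $e_j$ denote the $j$th unit vector. By (14) and the Cauchy–Schwarz inequality,

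$$E_*d(L_j,\bar L)=\big(1+O(\sqrt\Delta)\big)\frac\Delta2|e_j-\pi|^2,\qquad E_*d(\bar L,1)=\big(1+O(\sqrt\Delta)\big)\frac\Delta2|\pi|^2.\tag{16}$$

Averaging the first identity over $j\sim\pi$ gives

$$I_G(\pi)=\big(1+O(\sqrt\Delta)\big)\frac\Delta2(1-|\pi|^2).\tag{17}$$

Finally, $\Delta_+\le\delta(e^\delta-1)$, so $\sqrt{\Delta_\pm}=O(\delta)$. Let $G^\pm$ be the gamma lists with parameters $\Delta_\pm$. (A bound with $\Delta_\pm=0$ is trivial.) By (15) and (17),

$$(1-C\delta)I_{G^-}(\pi)\le I_Q(\pi)\le(1+C\delta)I_{G^+}(\pi)$$

for all $\pi$. Take $\delta_0$ small enough that $C\delta_0\le1$ and $\Delta_+\le1/8$. Part 2 of Lemma 2 and Theorem 1 give (13), and Lemma 1 completes the proof. ■

We add three comments.

*Random coding capacity:* Draw $\mathcal M$ patterns independently and uniformly from $\Lambda_{n,k}$, and let one of them generate the data. By (c), its likelihood ratio with respect to $P_w$ lies between $e^{n(\rho_--\epsilon)}$ and $e^{n(\rho_++\epsilon)}$ with high probability. Each wrong candidate has mean likelihood ratio at most $n+1$. So maximum likelihood decoding succeeds with probability tending to one if $\ln\mathcal M\le n(\rho_--2\epsilon)$.

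Conversely, the probability of decoding correctly with a likelihood ratio below $e^y$ is at most $e^y/\mathcal M$. Every decoder thus fails with probability tending to one if $\ln\mathcal M\ge n(\rho_++2\epsilon)$. For the gamma sources, $\rho_N$ is therefore the asymptotic random coding capacity of [1], per symbol, under the uniform prior.

*Unknown frequency and unknown sources:* Averaging the mixtures over $k$ costs at most $\ln n$ nats. For fixed finite $N$ and $A$, the sources need not be known either. Replace each $Q_j$ by the distribution proportional to $\lceil nQ_j(\cdot)\rceil$. This loses at most $|A|$ nats on every sequence, and there are at most $(n+1)^{N|A|}$ such lists. A single code therefore attains the upper bound of Theorem 3 for all $k$ and all the lists it covers, at an additional cost of $O(\ln n)$ nats.

*Tracking the state:* Let $\pi_t$ be the law of $S_t$ given $X^{t-1}$. The least mean squared error in predicting the indicator vector of $S_t$ is $E(1-|\pi_t|^2)$. Moreover, $I(\Theta;X^n)=\sum_tEI_Q(\pi_t)$. For equidistant sources as in Theorem 3, (15) shows that the time average of this error is $(1+O(\delta))\,2\rho_N(p,\Delta)/\Delta+o(1)$.

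## IV. Examples

### A. Two Alternating Sources

Take $N=2$, which is the example of [1] with repeated switching. Here $\Delta_-=\Delta_+=\Delta$ automatically. For any two sources whose likelihood ratios are at most $e^\delta$, with $\delta\le\delta_0$, the redundancy for most patterns is thus $(1+O(\delta))\rho_2(p,\Delta)$, uniformly in $p$.

The rate also has a real integral form. By (ii) and (iii), $\bar\nu_0$ and $\bar\nu_{-1}$ have densities $b_0$ and $c_0$ with respect to $\bar\mu_0$. So (8) gives

$$\rho_N=E_{\bar\mu_0}\big[q\,d(b_0,1)+p\,d(c_0,1)\big].$$

For $N=2$, write $b_0=1/(q+pe^y)$ and $c_0=e^yb_0$. Under $\bar\mu_0$, the density of $y$ is proportional to

$$\frac{1+e^{-y}}{q+pe^{-y}}\,\big[1+2pq(\cosh y-1)\big]^{-1/\Delta}.$$

As $p\to0$ with $\Delta/p\to x$, this tends to a multiple of $(1+e^{-y})e^{-(2/x)\cosh y}$. Dominated convergence gives

$$\frac{\rho_2(p,\Delta)}p\longrightarrow\frac x2\cdot\frac{K_0(2/x)}{K_0(2/x)+K_1(2/x)},$$

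where $K_0$ and $K_1$ are modified Bessel functions. This agrees with the known information rate of the random telegraph signal in white noise [9], [10].

### B. A Noisy Counter

Let $A=\mathbb Z_N$ with $N$ finite. In state $j$ the source emits $j$ with probability $\gamma$, and a uniformly chosen letter otherwise. These sources are equidistant, with

$$\delta=\ln\Big(1+\frac{N\gamma}{1-\gamma}\Big),\qquad\Delta=\gamma\delta.$$

For small $N\gamma$, formula (2) gives the redundancy for most patterns within a factor $1+O(N\gamma)$, at every switching frequency.

### C. Noisy Samples of a Changing Function

Let $f_0,\dots,f_n$ be known $\pm1$-valued functions on a finite set $\mathcal Z$, and take $N=\infty$. In state $j$ we see a uniform input and its label under $f_j$, flipped with probability $(1-\gamma)/2$:

$$Q_j(z,y)=\frac{1+\gamma yf_j(z)}{2|\mathcal Z|},\qquad z\in\mathcal Z,\quad y=\pm1.$$

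Here $\delta=\ln\frac{1+\gamma}{1-\gamma}$. The divergence between two sources is $\gamma\delta$ times the fraction of inputs on which their functions disagree.

Suppose that the functions are drawn independently and uniformly, and that $|\mathcal Z|/\ln n\to\infty$. By Hoeffding's inequality, $\Delta_-$ and $\Delta_+$ both tend in probability to $\gamma\delta/2$. Let $n\to\infty$, and then let $\gamma\to0$ with $\gamma^2/p\to x\in(0,\infty)$. Theorem 3 and (12) show that the redundancy per change tends to $\ln x+\psi(1+1/x)$.

If instead $p$ stays fixed as $\gamma\to0$, the redundancy consumes almost all the compression that knowledge of the pattern would allow. For orthogonal functions, such as distinct parities, we can determine what remains. Put

$$C_\gamma=\ln2-h\Big(\frac{1-\gamma}2\Big),\qquad g(p,\Delta)=\Delta\big[1-\varphi(p/\Delta)-\varphi(q/\Delta)\big].$$

*Theorem 4:* There are absolute constants $C,\gamma_0>0$ such that, if the $f_j$ are pairwise orthogonal and $0<\gamma\le\gamma_0$, then for most sources the redundancy lies between

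$$C_\gamma-g\big(p,(1+C\gamma)\gamma^2\big)\qquad\text{and}\qquad C_\gamma-g\big(p,(1-C\gamma)\gamma^2\big).$$

*Proof:* Every $Q_j$ is at divergence $C_\gamma$ from the uniform law. So $C_\gamma-I_Q(\pi)$ is the divergence of $\sum_j\pi_jQ_j$ from that law. By (14) and orthogonality,

$$C_\gamma-I_Q(\pi)=(1+O(\gamma))\frac{\gamma^2}2|\pi|^2.$$

For the gamma sources, $D(G_j\|G_*)=\ln a-\psi(a)$, and

$$\ln a-\psi(a)-I_G(\pi)=E_*d(\bar L,1).$$

By (16), $C_\gamma-I_Q(\pi)$ lies between the values of this last quantity at $\Delta=(1-C\gamma)\gamma^2$ and $\Delta=(1+C\gamma)\gamma^2$, for every $\pi$. By (10),

$$\ln a-\psi(a)-\rho_\infty(p,\Delta)=g(p,\Delta).$$

Part 1 of Lemma 2 and Theorem 1 now give (13), and Lemma 1 applies. ■

The entropy of each $Q_j$ is $\ln(2|\mathcal Z|)-C_\gamma$. Fix $p$, let $n\to\infty$, and then let $\gamma\to0$. By Theorem 4 and (11), the largest saving over the uncompressed description that a code can achieve for most patterns is

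$$\big(1+O(\gamma)\big)\,\frac{\gamma^4}{12\,p(1-p)}$$

nats per sample. A code that knew the switching times would save about $\gamma^2/2$.

## References

[1] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

[2] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, 1984.

[3] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[4] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[5] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[6] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory*, 1957.

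[7] P. Jacquet, G. Seroussi, and W. Szpankowski, "On the entropy of a hidden Markov process," *Theoret. Comput. Sci.*, vol. 395, 2008.

[8] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," in *Entropy of Hidden Markov Processes and Connections to Dynamical Systems*. Cambridge Univ. Press, 2011.

[9] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control*, vol. 2, 1965.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[11] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," preprint, 2024.

[12] T. Seppäläinen, "Scaling for a one-dimensional directed polymer with boundary conditions," *Ann. Probab.*, vol. 40, 2012.

[13] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Process. Appl.*, vol. 96, 2001.

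[14] I. Corwin, Y. Gu, and E. Sorensen, "Periodic Pitman transforms and jointly invariant measures," preprint, 2024.

[15] V. Belitsky and G. M. Schütz, "Diffusion and scattering of shocks in the partially asymmetric simple exclusion process," *Electron. J. Probab.*, vol. 7, 2002.

[16] M. Balázs, G. Farkas, P. Kovács, and A. Rákos, "Random walk of second class particles in product shock measures," *J. Stat. Phys.*, vol. 139, 2010.

[17] N. Georgiou and T. Seppäläinen, "Large deviation rate functions for the partition function in a log-gamma distributed random potential," *Ann. Probab.*, vol. 41, 2013.

[18] C. Janjigian, "Large deviations of the free energy in the O'Connell–Yor polymer," *J. Stat. Phys.*, vol. 160, 2015; arXiv:1412.0770.

[19] M. Feder and N. Merhav, "Hierarchical universal coding," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[20] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.
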